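\documentclass[10pt, conference]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\title{\huge \bf A counting proof of the complexity of Boolean threshold functions in collocated networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit zero-error block computation in a collocated network of $n \geq 2$ nodes, where each node holds one bit per instance and all nodes must learn the function. Kowshik and Kumar showed that, for $1 \leq \theta \leq n$, deciding whether at least $\theta$ bits equal $1$ has a worst-case cost of exactly $\log_2 \binom{n+1}{\theta}$ bits per instance, in the limit of long blocks. We give a short counting proof in which the fooling set of the lower bound also serves as the codebook. It needs no induction on the number of nodes, no two-node base case and no Kraft inequality.

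In the same model, the argument determines the complexity of every symmetric function of Boolean measurements to within one bit. The theorems of Kowshik and Kumar on delta and interval functions follow as special cases.
\end{abstract}

\section{INTRODUCTION}
A sensor network is often asked a single question about its data, such as whether enough sensors have detected an event. If the nodes share a broadcast channel, each can shorten its message using what it has overheard, and further savings come from answering many instances together. Kowshik and Kumar \cite{KK} found the exact limit of these savings for \textit{threshold functions}: with $n \geq 2$ nodes and threshold $1 \leq \theta \leq n$, the worst-case cost of zero-error computation at all nodes is $\log_2\binom{n+1}{\theta}$ bits per instance.

In their proof, this number arises twice. It is the size of the set $E$ of inputs having $\theta-1$ or $\theta$ ones, which gives the lower bound. It is also the solution of a recursion for codeword lengths, which gives the upper bound. Our observation is that $E$ gives the upper bound too. Speaking in turn, the nodes can alter any input into a member of $E$ without changing the answer. For $N$ instances, it remains to single out one of $|E|^N$ candidates. Each node sends one integer $r$, which cuts the list of candidates by a factor of at least $r$. The product of these integers is therefore at most $|E|^N$, and this is the whole cost analysis.

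Section \ref{sec_model} describes the model and proves two short lemmas. Section \ref{sec_threshold} deduces the threshold theorem. In Section \ref{sec_symmetric}, the same lemmas give bounds at most one bit apart for every symmetric function of Boolean measurements. These contain the results of \cite{KK} on \textit{delta} and \textit{interval} functions. None of the theorems relies on an outside result.

\section{RELATED WORK}
The model of collision-free block computation is due to Giridhar and Kumar \cite{GK}. Ahlswede and Cai \cite{AC} showed that the AND of two bits costs $\log_2 3$ bits per instance; see Tamm \cite{Tamm} for a multiparty version and a survey. The threshold proof in \cite{KK}, retained in the longer paper \cite{KKlong}, starts from this two-node result and adds one node at a time. Each step splits the block into residual problems, prescribes codeword lengths from their costs, and verifies the Kraft inequality. Delta and interval functions need two further inductions, the latter with three cases. Lemma \ref{lem_rank} replaces this machinery.

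Several of our ingredients are borrowed. The fooling sets for threshold, delta and interval functions are those of \cite{KK}, as is the plan of having each node speak once and spend nothing on settled instances. In the threshold lower bound we only merge two cases into one. Lemma \ref{lem_mix} is the standard rectangle property \cite{KN}. Describing an outcome by its rank, using the fact that the $r$th most likely outcome has probability at most $1/r$, goes back at least to Wyner \cite{Wyner}. Sending an integer's length before its digits is also classical \cite{Elias}. Padding a settled instance to full length is in the spirit of Fermat's solution of the problem of points. Finally, Ma, Ishwar and Gupta \cite[Lemma 3]{MIG} showed that a zero-error transcript confines the number of ones to a single maximal interval on which a symmetric function is constant. We use and reprove this fact in Section \ref{sec_symmetric}.

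\section{Zero-error block computation}\label{sec_model}
\subsection{Problem setting}
Throughout, $n \geq 2$ and $f$ is a function on $\{0,1\}^n$. The \textit{weight} $|x|$ of a vector $x$ is its number of ones. A block of $N$ instances is an $n \times N$ binary matrix $M$, of which node $i$ knows row $i$. The \textit{function block} $f^N(M)$ lists the values of $f$ on the columns. For $E \subseteq \{0,1\}^n$, we write $E^N$ for the set of matrices with all columns in $E$.

In a \textit{collision-free strategy}, the bits broadcast so far determine whether communication has ended and, if not, who sends the next bit. That bit depends on the earlier bits and on the sender's row. Arbitrary interaction is thus allowed. The complete sequence of bits is the \textit{transcript}. A strategy is \textit{correct} if every node can always determine $f^N(M)$ from the transcript and its own row. Let $C_N(f)$ be the least worst-case transcript length of a correct strategy. The complexity of $f$ is
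\begin{displaymath}
C(f) = \lim_{N \rightarrow \infty} \frac{C_N(f)}{N},
\end{displaymath}
where the limit exists by subadditivity.

No transcript is a proper prefix of another, so a strategy of worst-case length $c$ has at most $2^c$ transcripts. Hence, if every correct strategy gives distinct transcripts to the members of $E^N$, then $C_N(f) \geq N\log_2|E|$.

\subsection{Two elementary lemmas}
\begin{definition}[Reporting rule]
A reporting rule for $f$ assigns to each $x \in \{0,1\}^n$ a \textit{report} $y \in \{0,1\}^n$, so that $f(y) = f(x)$ and each $y_i$ is determined by $x_i$ and $y_1, \ldots, y_{i-1}$.
\end{definition}

\begin{lemma}\label{lem_rank}
If $f$ has a reporting rule with all reports in a set $R$, then $C(f) \leq \log_2|R|$.
\end{lemma}
\textbf{Proof:} Let $Y \in R^N$ be the matrix of reports of the columns of $M$. Since $f^N(Y) = f^N(M)$, it suffices to broadcast $Y$. The rows are sent in order, so node $i$ can compute its row when its turn comes.

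Let $L_i$ be the set of matrices in $R^N$ which agree with $Y$ in the first $i$ rows. Before turn $i$, all nodes know $L_{i-1}$. They sort the $2^N$ possible rows by how often each occurs as row $i$ in $L_{i-1}$, most frequent first, breaking ties lexicographically. Node $i$ sends the position $r_i \geq 1$ of its row. That row occurs $|L_i|$ times, and each earlier row occurs at least as often, so $r_i|L_i| \leq |L_{i-1}|$. As $L_0 = R^N$ and $L_n = \{Y\}$,
\begin{displaymath}
r_1 r_2 \cdots r_n \leq |R|^N.
\end{displaymath}
To send $r_i$, the node writes $k = \lfloor \log_2 r_i \rfloor \in \{0, \ldots, N\}$ in a field of $\lceil \log_2(N+1) \rceil$ bits, followed by the $k$ binary digits of $r_i$ after the leading one. Everyone can tell where this message ends. The total is at most $N\log_2|R| + n\lceil \log_2(N+1) \rceil$ bits. Divide by $N$ and let $N \rightarrow \infty$. $\Box$

A \textit{mixture} of $M$ and $M'$ is a matrix whose $i$th row, for each $i$, is the $i$th row of $M$ or of $M'$.

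\begin{lemma}\label{lem_mix}
If $M$ and $M'$ have the same transcript under a correct strategy, then all their mixtures have the same function block.
\end{lemma}
\textbf{Proof:} Every mixture produces that same transcript, since at each step the sender sees what it would see under $M$ or under $M'$. Two mixtures which differ only in row $i$ therefore look identical to any node other than $i$. Such a node exists because $n \geq 2$, so their function blocks agree. Any mixture can be reached from $M$ by changing one row at a time. $\Box$

\section{Complexity of Boolean threshold functions}\label{sec_threshold}
\begin{definition}[Threshold function]
$\Pi_\theta(x)$ equals $1$ if $|x| \geq \theta$, and $0$ otherwise.
\end{definition}

\begin{theorem}[Kowshik and Kumar]\label{thm_threshold}
For $n \geq 2$ and $1 \leq \theta \leq n$,
\begin{displaymath}
C(\Pi_\theta) = \log_2\binom{n+1}{\theta}.
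\end{displaymath}
\end{theorem}

Both bounds use the set $E$ of vectors of weight $\theta-1$ or $\theta$, whose size is $\binom{n}{\theta-1} + \binom{n}{\theta} = \binom{n+1}{\theta}$.

\noindent\textbf{Proof of achievability:} Put
\begin{displaymath}
y_i = \begin{cases}
0 & \text{if $y_1, \ldots, y_{i-1}$ include $\theta$ ones,}\\
1 & \text{if $y_1, \ldots, y_{i-1}$ include $n+1-\theta$ zeros,}\\
x_i & \text{otherwise.}
\end{cases}
\end{displaymath}
The first two conditions cannot hold together, as that would take $n+1$ bits. The vector $y$ has at most $\theta$ ones and at most $n+1-\theta$ zeros, so $y \in E$. If $y \neq x$, then before their first disagreement the two vectors share $\theta$ ones or $n+1-\theta$ zeros, so $\Pi_\theta(y) = \Pi_\theta(x)$. Apply Lemma \ref{lem_rank} with $R = E$.

\noindent\textbf{Proof of lower bound:} Suppose that $M, M' \in E^N$ have the same transcript but differ in entry $(i,j)$. By Lemma \ref{lem_mix}, their $j$th columns have the same function value, and hence the same weight $s \in \{\theta-1, \theta\}$. Exchanging row $i$ between $M$ and $M'$ gives two mixtures whose $j$th columns have weights $s-1$ and $s+1$. Since $s-1 < \theta \leq s+1$, this contradicts Lemma \ref{lem_mix}. Thus the members of $E^N$ have distinct transcripts, and $C_N(\Pi_\theta) \geq N\log_2|E|$. $\Box$

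\smallskip
\noindent\textbf{Note:} The length fields in Lemma \ref{lem_rank} do not affect $C(f)$. For a sharper bound at finite $N$, one may invoke Kraft's theorem: nonnegative integers $l_v$ with $\sum_v 2^{-l_v} \leq 1$ are the lengths of a prefix-free code. Given $L_{i-1}$, the fractions $|L_i|/|L_{i-1}|$ sum to $1$ over the rows that occur, so row $i$ can be sent in $\lceil \log_2(|L_{i-1}|/|L_i|) \rceil$ bits. The last ratio is a power of two, because each column then has one or two completions in $R$. Only $n-1$ terms are rounded, and we get
\begin{displaymath}
C_N(f) \leq \lceil N\log_2|R| \rceil + n - 2.
\end{displaymath}
For $n = \theta = 2$ this is the bound $\lceil N\log_2 3 \rceil$ of \cite{AC}. For any threshold, the first of these lengths is, up to rounding, the one prescribed in the induction step of \cite{KK}.

\section{Complexity of general symmetric functions}\label{sec_symmetric}
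Let $f(x) = g(|x|)$, where $g$ may take any values. Partition $\{0, \ldots, n\}$ into the maximal intervals $[a,b]$ on which $g$ is constant, and call these the \textit{runs} of $f$.

\begin{theorem}\label{thm_symmetric}
Let $f$ be a symmetric function on $\{0,1\}^n$, with $n \geq 2$. Summing over its runs, put
\begin{align*}
A &= \sum_{[a,b]} \max\left\{\binom{n}{a}, \binom{n}{b}\right\},\\
B &= \sum_{[a,b]} \left[\binom{n}{b} + \binom{n}{a} - \binom{n-b+a}{a}\right].
\end{align*}
Then $\log_2 A \leq C(f) \leq \log_2 B \leq 1 + \log_2 A$.
\end{theorem}
\textbf{Proof of lower bound:} From each run choose one endpoint $s$ maximizing $\binom{n}{s}$. Let $E$ consist of the vectors with the chosen weights, so that $|E| = A$. Suppose that $M, M' \in E^N$ have the same transcript but differ in entry $(i,j)$. Change $M$ into $M'$ one row at a time. The weight of column $j$ moves by at most one at each step, and by Lemma \ref{lem_mix} its value under $g$ never changes. So the weight stays in one run, and the $j$th columns of $M$ and $M'$ both have the chosen weight $s$ of that run. Exchanging row $i$ as before gives $g(s-1) = g(s) = g(s+1)$, which is impossible at an endpoint. Hence $C(f) \geq \log_2 A$.

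\noindent\textbf{Proof of achievability:} A prefix with $u$ ones and $z$ zeros confines the weight to $[u, n-z]$. Copy into $y$ the shortest prefix of $x$ for which this interval lies within a run $[a,b]$, that is,
\begin{displaymath}
u \geq a \quad \text{and} \quad z \geq n-b.
\end{displaymath}
Such a prefix exists, since $x$ itself qualifies. Fill the rest of $y$ with ones if $z = n-b$, and with zeros otherwise. Both $|x|$ and $|y|$ lie in $[a,b]$, and the stopping and filling depend only on the bits already copied. So this is a reporting rule.

We count the reports belonging to the run $[a,b]$. Those with $z = n-b$ have weight $b$, so there are at most $\binom{n}{b}$ of them. If $z > n-b$, deleting the last bit of the prefix preserves $z \geq n-b$, so by minimality it destroys $u \geq a$. That bit is therefore the $a$th one, and its position is $a+z > n-b+a$. Thus $y$ has weight $a$, and its ones do not all lie in the first $n-b+a$ positions. There are $\binom{n}{a} - \binom{n-b+a}{a}$ such vectors. Lemma \ref{lem_rank} now gives $C(f) \leq \log_2 B$. Finally, $B \leq 2A$ term by term. $\Box$

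\subsection{Delta and interval functions}
The \textit{interval function} $\Pi_{[a,b]}(x)$ equals $1$ if $a \leq |x| \leq b$, and $0$ otherwise. The \textit{delta function} $\Pi_{\{\theta\}}$ is $\Pi_{[\theta,\theta]}$. We set $\binom{n}{-1} = \binom{n}{n+1} = 0$. The following contains Theorems 3 and 4 of \cite{KK}.

\begin{corollary}\label{cor_interval}
Let $n \geq 2$ and $0 \leq a \leq b \leq n$, and write $C(\Pi_{[a,b]}) = \log_2 K$. Then
\begin{align}
\tbinom{n}{a-1} &\leq K - \tbinom{n+1}{b+1} \leq (b-a+1)\tbinom{n}{a-1}, \label{eq_one}\\
\tbinom{n}{b+1} &\leq K - \tbinom{n+1}{a} \leq (b-a+1)\tbinom{n}{b+1}. \label{eq_two}
\end{align}
In particular, for $0 \leq \theta \leq n$,
\begin{displaymath}
C(\Pi_{\{\theta\}}) = \log_2\left[\binom{n+1}{\theta} + \binom{n}{\theta+1}\right].
\end{displaymath}
\end{corollary}
\textbf{Proof:} The runs are $[0,a-1]$, $[a,b]$ and $[b+1,n]$, with empty ones omitted. The outer runs contribute $\binom{n}{a-1} + \binom{n}{b+1}$ to both $A$ and $B$. The middle run contributes at least $\binom{n}{b}$ to $A$. It contributes at most $\binom{n}{b} + (b-a)\binom{n}{a-1}$ to $B$, because $\binom{n}{a} - \binom{n-b+a}{a}$ counts the $a$-element sets of positions containing one of the last $b-a$ positions. Since $\binom{n}{b} + \binom{n}{b+1} = \binom{n+1}{b+1}$, we obtain (\ref{eq_one}). Complementing all measurements replaces $[a,b]$ by $[n-b,n-a]$ and turns (\ref{eq_one}) into (\ref{eq_two}). Taking $a = b = \theta$ in (\ref{eq_two}) gives the last claim. $\Box$

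\subsection{Discussion of Theorem \ref{thm_symmetric}}
\noindent\textbf{(a)} For interval functions, the gap between the bounds is estimated in \cite{KK} by $\log_2(b-a+2)$. Here it is at most one bit, for any interval and also for any union of intervals.

\noindent\textbf{(b)} A run with $a = 0$, $b = n$ or $a = b$ contributes equally to $A$ and $B$. So the theorem is exact whenever all runs other than the first and last are single points. This is why threshold and delta functions have exact answers.

\noindent\textbf{(c)} The bounds need not meet otherwise. For $n = 3$ and $\Pi_{[1,2]}$ we have $A = 5$ and $B = 6$, and we do not determine the exact complexity.

\section{Concluding remarks}
The complexity of a threshold function is governed by the inputs adjacent to the threshold. Every correct strategy must tell blocks of these inputs apart, and the nodes can convert any block into such a block as they speak. Sending ranks then turns the count of these inputs directly into a count of bits. For a general symmetric function, the lower bound uses one end of each run and the strategy uses at most both ends, which accounts for the remaining gap of at most one bit.

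\end{document}
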